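# One-step estimation along the likelihood ridge of the generalized hyperbolic mixed-effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujinaga and Masuda applied a Newton–Raphson one-step estimator to a generalized hyperbolic mixed-effects model which turns out not to be identifiable. Motivated by this, we study what the unmodified Newton step does when the likelihood is constant along curves. We first determine exactly when the Fisher information of the model is singular. Then we show that the step remains asymptotically efficient for every identifiable quantity because the curves are bent; a reparametrization that straightens them destroys the efficiency. Beyond the first order the classical theory fails. The normal approximation has an error of order $N^{-1/4}$, given by a half-order derivative of the normal distribution function, and the bias and the mean squared error are both of order $N^{-1/2}$. We give the constants in all three statements.

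## 1. Introduction

Longitudinal data consist of short series $Y_i=(Y_{i1},\dots,Y_{in_i})$ from independent individuals $i=1,\dots,N$. To let one random effect act on both the level and the variability of a series, Fujinaga and Masuda [5] proposed the model

$$Y_{ij}=x_{ij}^\top\beta+s(z_{ij},\alpha)v_i+\sqrt{v_i}\,\sigma(w_{ij},\tau)\epsilon_{ij}.\tag{1.1}$$

The $\epsilon_{ij}$ are i.i.d. $N(0,1)$. Independently of them, the $v_i$ are i.i.d. with the generalized inverse Gaussian law $GIG(\lambda,\delta,\gamma)$, whose density is proportional to $v^{\lambda-1}\exp\{-(\delta^2/v+\gamma^2v)/2\}$. Each $Y_i$ is then generalized hyperbolic (GH).

The log-likelihood $\ell_N$ of $\theta=(\beta,\alpha,\tau,\lambda,\delta,\gamma)$ is explicit but hard to maximize. The recommendation in [5] is to compute a moment-type estimator $\hat\theta_N^0$ and update it once:

$$\hat\theta_N^1=\hat\theta_N^0-\big(\partial_\theta^2\ell_N(\hat\theta_N^0)\big)^{-1}\partial_\theta\ell_N(\hat\theta_N^0).\tag{1.2}$$

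This estimator is shown there to be asymptotically efficient, assuming that the Fisher information is nonsingular.

### 1.1. A redundant scale

Both data sets in [5, Section 3.2] are fitted with $\lambda=-1/2$ and

$$s(z_{ij},\alpha)=\tanh(\alpha_0+\alpha_1d_{ij}),\qquad \sigma^2(w_{ij},\tau)=\exp(w_{ij}^\top\tau),\tag{1.3}$$

where $d_{ij}\in\{0,1\}$ and $w_{ij}$ contains an intercept with coefficient $\tau_0$. But (1.1) is unchanged by

$$(v_i,\ s,\ \sigma^2)\mapsto(e^tv_i,\ e^{-t}s,\ e^{-t}\sigma^2),\qquad e^tv_i\sim GIG(\lambda,e^{t/2}\delta,e^{-t/2}\gamma).\tag{1.4}$$

This indeterminacy of GH laws is well known [8, Section 3.2]. The nonlinear link in (1.3) does not remove it, because $d_{ij}$ takes only two values. Hence $\ell_N$ is constant along a curve through each parameter value. We call these curves *ridges*. Table 1 shows two points of one ridge.

| | $\alpha_0$ | $\alpha_1$ | $\tau_0$ | $\delta$ | $\gamma$ |
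|---|---|---|---|---|---|
| Estimate for the mood data [5, Table 5] | −0.125 | −0.016 | −0.332 | 4.517 | 0.606 |
| Its image under (1.4) with $e^t=4$ | −0.031 | −0.004 | −1.718 | 9.034 | 0.303 |

*Table 1. Two parameter values giving the same distribution, up to rounding. The other coordinates are common to both.*

### 1.2. Our objective

In this situation the normalized Hessian in (1.2) converges to a singular matrix, and yet the formula returns plausible numbers. We ask what it estimates, and how well.

We show that the Newton step is the sum of an ordinary efficient step and a slide along the tangent of the ridge. For curved ridges the slide is $O_p(N^{-1/2})$ and efficiency survives (Theorem 3.3). After a change of coordinates that straightens the ridges, the slide is of order one and efficiency is lost (Theorem 3.4). Even in the curved case the slide has Cauchy-type tails. These produce an Edgeworth term of order $N^{-1/4}$, a first-order bias, and a mean squared error of order $N^{-1/2}$, against $O(N^{-1})$ for the initial estimator (Theorem 3.5).

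For regular models, one-step estimators are efficient in every smooth parametrization [14, Section 5.7], and their higher-order closeness to the full optimizer is studied in [10]. Overparametrized models are usually treated by constraints or generalized inverses [12], or by passing to a quotient, as recently in [4]. Singular information in identifiable models is a different problem [11].

In numerical analysis, Newton's method is known to behave irregularly near non-isolated solutions [6, 9]. For the Rayleigh quotient it merely doubles the current point [1, Section 2.1]. The Hessian identity in (2.2) below is also familiar from symmetric loss functions [7]. We know of no earlier distribution theory for the unmodified step (1.2) in a non-identifiable model.

Section 2 determines the kernel of the Fisher information. Section 3 studies the one-step estimator, and Section 4 discusses remedies and extensions. The appendices contain an explicit initial estimator and two local limit estimates.

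## 2. Scale redundancy in the generalized hyperbolic model

### 2.1. Setup

Let $\Theta\subset\mathbb R^p$ be open and convex, with $\delta,\gamma>0$ on $\Theta$. If $\lambda$ is known, its coordinate is omitted. We fix a point $\theta_*\in\Theta$ that generates the data, and evaluate functions of $\theta$ at $\theta_*$ when no argument is shown. We write $s_{ij}=s(z_{ij},\alpha)$, $\sigma_{ij}=\sigma(w_{ij},\tau)$, $a^{\otimes2}=aa^\top$, and $\partial f[u]$ for a directional derivative. Unlike [5], we take the designs to be random, so that individuals are i.i.d.

**Assumption 2.1.**

1. The designs $(n_i,(x_{ij},z_{ij},w_{ij})_j)$ are i.i.d., bounded, and independent of the $v_i$ and $\epsilon_{ij}$. Their law is free of $\theta$.
2. The functions $s_{ij}(\alpha)$ and $\log\sigma_{ij}^2(\tau)$ are smooth. They and all their derivatives are locally bounded, uniformly in the design.
3. The matrices $E\sum_jx_{1j}^{\otimes2}$, $E\sum_j(\partial_\alpha s_{1j})^{\otimes2}$ and $E\sum_j(\partial_\tau\log\sigma_{1j}^2)^{\otimes2}$ are positive definite.

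**Assumption 2.2.** There are smooth vector fields $\xi_\alpha(\alpha)$ and $\xi_\tau(\tau)$ such that, near $\theta_*$ and for almost every design,

$$\partial_\alpha s_{1j}[\xi_\alpha]=-s_{1j},\qquad \partial_\tau\log\sigma_{1j}^2[\xi_\tau]=-1,\qquad j\le n_1.\tag{2.1}$$

We keep two examples in mind. In both, $\sigma_{ij}^2=\exp(w_{ij}^\top\tau)$ has an intercept, so that $\xi_\tau=(-1,0,\dots,0)$.

- **Linear model:** $s_{ij}=z_{ij}^\top\alpha$, with $\xi_\alpha=-\alpha$.
- **Tanh model:** the specification (1.3). In the linear coordinates $\alpha_0'=\alpha_0$ and $\alpha_1'=\alpha_0+\alpha_1$, the components of $\xi_\alpha$ are $-\sinh\alpha_l'\cosh\alpha_l'$. A linear change of coordinates does not affect (1.2).

Put

$$\xi(\theta)=(0,\xi_\alpha,\xi_\tau,0,\delta/2,-\gamma/2),\qquad \Xi=(\partial\xi_a/\partial\theta_b)_{a,b},\qquad \kappa=\Xi\xi .$$

The flow of $\xi$ is (1.4). Thus $\xi$ is the velocity of a ridge and $\kappa$ is its acceleration. The last two components of $\kappa$ are $(\delta/4,\gamma/4)$, so $\kappa$ is never parallel to $\xi$: the ridges are curved.

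The constancy of $\ell_N$ along ridges gives the first identity below, and differentiating it gives the second. Near $\theta_*$,

$$\xi(\theta)^\top\partial_\theta\ell_N(\theta)=0,\qquad -\partial_\theta^2\ell_N(\theta)\,\xi(\theta)=\Xi(\theta)^\top\partial_\theta\ell_N(\theta).\tag{2.2}$$

### 2.2. Fisher information

Write $\ell_N=\sum_i\zeta_i$, $S_i=\partial_\theta\zeta_i(\theta_*)$ and $\mathcal I=E[S_1^{\otimes2}]$. For one individual, with the index $i$ dropped, set

$$r_j=\frac{Y_j-x_j^\top\beta}{\sigma_j},\quad m_j=\frac{s_j}{\sigma_j},\quad A^2=\gamma^2+|m|^2,\quad B^2=\delta^2+|r|^2,\quad \nu=\lambda-\frac n2 .$$

The law of $v$ given $Y$ is $GIG(\nu,B,A)$. With $K_\nu$ the modified Bessel function of the second kind,

$$E[v^k|Y]=\Big(\frac BA\Big)^k\frac{K_{\nu+k}(AB)}{K_\nu(AB)},\qquad A^2E[v|Y]=B^2E[v^{-1}|Y]+2\nu.\tag{2.3}$$

The Bessel ratio is $1+O(1/B)$ as $B\to\infty$, and $AB\ge\delta\gamma$.

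Each derivative of $\zeta$ is a polynomial in conditional moments of derivatives of the complete-data log-likelihood. Those derivatives are locally bounded by $C(1+|Y|)^2(v+1/v)$. Since $Y$ has all moments, (2.3) shows that for some neighborhood $\Theta_*$ of $\theta_*$,

$$E\Big[\sup_{\theta\in\Theta_*}|\partial_\theta^k\zeta_1(\theta)|^l\Big]<\infty\qquad(k,l\ge1).\tag{2.4}$$

As usual, $E[S_1]=0$ and $E[\partial_\theta^2\zeta_1]=-\mathcal I$.

We now find all directions $u=(u_\beta,u_\alpha,u_\tau,u_\lambda,u_\delta,u_\gamma)$ for which the score $u^\top S$ is a polynomial in $Y$. This will give the kernel of $\mathcal I$, and also the inefficiency of moment-type estimators. Let

$$\mathbf b=\Big(\frac{x_j^\top u_\beta}{\sigma_j}\Big)_j,\qquad \mathbf a=\Big(\frac{\partial_\alpha s_j[u_\alpha]}{\sigma_j}\Big)_j,\qquad \Lambda=\mathrm{diag}\big(\partial_\tau\log\sigma_j^2[u_\tau]\big),$$

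and define $h$ by $hA^2=m^\top\Lambda m-2\mathbf a^\top m-2\gamma u_\gamma$. Up to a constant, the complete-data score in the direction $u$ is

$$\frac1v\Big(\frac12r^\top\Lambda r+\mathbf b^\top r-\delta u_\delta\Big)+\frac{hA^2}2v+u_\lambda\log v+(\mathbf a-\Lambda m)^\top r .$$

Conditioning on $Y$ and using (2.3), we get

$$u^\top S=\mathcal P(r)E[v^{-1}|Y]+u_\lambda E[\log v|Y]+(\mathbf a-\Lambda m)^\top r+\text{const},\tag{2.5}$$

where

$$\mathcal P(r)=\tfrac12r^\top\Lambda r+\mathbf b^\top r-\delta u_\delta+\tfrac h2(\delta^2+|r|^2).$$

Suppose that (2.5) is a polynomial, and restrict it to a line $r=ye$ with $|e|=1$. As $|y|\to\infty$,

$$E[v^{-1}|Y]=A/|y|+O(y^{-2}),\qquad E[v|Y]=|y|/A+O(1).$$

Jensen's inequality, applied to $v$ and $1/v$, gives $E[\log v|Y]=\log|y|+O(1)$. Thus (2.5) has the form $cy+u_\lambda\log y+O(1)$ as $y\to+\infty$, which forces $u_\lambda=0$.

If $\mathcal P(ye)$ were not identically zero, $E[v^{-1}|Y]$ would now be a rational function of $y$. No rational function is asymptotic to $A/|y|$ at both $\pm\infty$. Hence $\mathcal P\equiv0$. Together with the definition of $h$, this gives

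$$u_\lambda=0,\quad \mathbf b=0,\quad \Lambda=-hI_n,\quad u_\delta=\frac{h\delta}2,\quad (\mathbf a+hm)^\top m+\gamma\Big(u_\gamma+\frac{h\gamma}2\Big)=0.\tag{2.6}$$

In particular $h=2u_\delta/\delta$ is the same for all designs.

Under (2.6) the score equals $(\mathbf a+hm)^\top r$ plus a constant, and it has mean zero. It therefore vanishes exactly when $\mathbf a=-hm$, and then $u_\gamma=-h\gamma/2$. In view of Assumption 2.1(3), we have proved the following.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds.*

1. *The matrix $\mathcal I$ is singular if and only if (2.1) has a solution $(\xi_\alpha,\xi_\tau)$ at $\theta_*$. In that case $\ker\mathcal I=\mathbb R\xi$.*
2. *Suppose also that Assumption 2.2 holds and that $u^\top S_1$ is a polynomial in $Y_1$ for almost every design. Then $u=h\xi+u'$ for some $h\in\mathbb R$, where $u'$ has only $\alpha$- and $\gamma$-components and $\partial_\theta(A_1^2)[u']=0$ a.s.*

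## 3. Asymptotics of the one-step estimator

Assumptions 2.1 and 2.2 are in force from now on. Theorems 3.3 and 3.5 will use only (2.2), (2.4), the two score identities, and $\ker\mathcal I=\mathbb R\xi$. They hold for any i.i.d. model with these properties.

We call $f:\Theta\to\mathbb R$ an *identifiable quantity* if, near $\theta_*$, it is of class $C^3$ and satisfies $\partial_\theta f[\xi]=0$. We also require $\dot f:=\partial_\theta f(\theta_*)\ne0$.

Let $H$ be the $p\times(p-1)$ matrix obtained from $I_p$ by deleting the column for $\delta$, and put

$$V=H(H^\top\mathcal IH)^{-1}H^\top,\qquad \sigma_f^2=\dot f^\top V\dot f,\qquad b_f=-\tfrac12\dot f^\top\kappa .$$

The matrix $V$ is positive definite on $\xi^\perp$, and $V\mathcal I$ is the projection onto the range of $H$ along $\xi$. The submodel $\delta=\delta_*$ is regular and meets all nearby ridges. Hence the efficient influence function for $f$ is $\dot f^\top VS_1$, with variance $\sigma_f^2>0$.

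We write $R_N=\tilde O(a_N)$ if $P(|R_N|>N^\varepsilon a_N)=O(N^{-k})$ for all $\varepsilon,k>0$.

### 3.1. Initial estimator

The initial estimator must select a point of the true ridge, for example by prescribing the value of $E[v_1]$. We let $\theta_*$ be that point.

**Assumption 3.1.** The estimator $\hat\theta_N^0$ takes values in $\Theta$ and satisfies

$$\hat\theta_N^0=\theta_*+N^{-1/2}W(U_N)+N^{-1}q(U_N)+\tilde O(N^{-3/2}),\qquad U_N=N^{-1/2}\sum_{i=1}^N\eta_i .$$

Here $W$ is a linear map and $q$ is a quadratic map. The vector $\eta_i$ is a fixed function of the data of individual $i$, with mean zero and all moments. The influence function $\psi_i=W(\eta_i)$ satisfies the regularity condition $\mathcal I\,E[\psi_1S_1^\top]=\mathcal I$.

We say that $\hat\theta_N^0$ is of *moment type* if $\psi_1$ is a polynomial in $Y_1$ for each design. Appendix A derives Assumption 3.1 for roots of smooth unbiased estimating equations and gives an explicit moment-type estimator for (1.3).

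We enlarge $\eta_i$ so that $S_i=\Delta(\eta_i)$ and $\partial_\theta^2\zeta_i+\mathcal I$ are linear functions of it. After a linear transformation, we may assume that $\eta_i$ has identity covariance. Define

$$G=\Delta-\mathcal IW,\qquad X=\kappa^\top G,\qquad Q=G^\top\Xi VG,\qquad T=-Q/X .$$

When no argument is shown, these maps are evaluated at a standard normal vector $U$. By the regularity condition, $G$ and $\Delta$ are uncorrelated, hence independent.

If $\mathrm{Var}[X]>0$, we denote the density of $X$ by $p_X$ and set

$$c_*=2p_X(0)\,E\big[\,|Q|\;\big|\;X=0\big].\tag{3.1}$$

The next result verifies the nondegeneracy conditions that we shall need.

**Proposition 3.2.** *Consider the linear or the tanh model, with a moment-type estimator satisfying Assumption 3.1.*

1. *The variable $X(\eta_1)$ is non-lattice. In particular $\mathrm{Var}[X]>0$.*
2. *If the covariance matrix of $\partial_\alpha(A_1^2)$ is positive definite, then the support of $G$ is $\xi^\perp$.*
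3. *Under the condition in (2), $c_*>0$ in the linear model whenever $\dim\alpha\ge2$. The same holds in the tanh model whenever the correlation $\varrho$ of the scores for $\alpha_0'$ and $\alpha_1'$ satisfies*
$$\varrho^2<\frac{4c_0c_1}{(c_0+c_1)^2},\qquad c_l=\cosh2\alpha_l'.\tag{3.2}$$

*Proof.* (1) For a fixed design, $X(\eta_1)=\kappa^\top(S_1-\mathcal I\psi_1)$ is continuous in $Y_1$, which has a positive density. If it were lattice, it would be constant in $Y_1$ for almost every design. Then $\kappa^\top S_1$ would be a polynomial. By Theorem 2.3(2), the $\delta$- and $\tau$-components of $\kappa-h\xi$ would vanish for some $h$. The former requires $h=1/2$, while the latter requires $h=0$ because $\kappa_\tau=0$.

(2) Clearly $\xi^\top G=0$. If $u^\top G=0$ a.s., then $u^\top S_1=u^\top\mathcal I\psi_1$ is a polynomial. Theorem 2.3(2) gives $u=h\xi+u'$ with $\partial_\alpha(A_1^2)[u'_\alpha]=-2\gamma u'_\gamma$ a.s. The covariance condition forces $u'=0$.

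(3) Given $X=0$, the support of $G$ is $\{\xi,\kappa\}^\perp$. It suffices to find one point of this space at which $Q\ne0$. Choose $u\ne0$ having only $\alpha$-components and satisfying $\kappa^\top\mathcal Iu=0$. At $G=\mathcal Iu$ we have $VG=u$, so $Q=u^\top\mathcal I\,\Xi u$.

In the linear model $\Xi u=-u$, so $Q<0$. In the tanh model $\Xi$ acts on the $\alpha'$-plane as $-\mathrm{diag}(c_0,c_1)$, and (3.2) says precisely that $u^\top\mathcal I\,\Xi u$ is negative definite on this plane. ∎

For the tanh model with $\alpha_0'\alpha_1'\ne0$, the condition in (2) says that the vector $(\sum_{j:d_{1j}=l}\sigma_{1j}^{-2})_{l=0,1}$ is not concentrated on a line. If $d_{ij}$ is constant within individuals, as in the depression data of [5], then $\varrho=0$ and (3.2) is automatic. At the mood-data estimate in Table 1, the bound in (3.2) exceeds $0.9999$.

### 3.2. Asymptotic efficiency

If the right-hand side of (1.2) is undefined or lies outside $\Theta$, we say that the step is *rejected* and set $\hat\theta_N^1=\hat\theta_N^0$. Write

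$$g_N=\frac1N\partial_\theta\ell_N(\hat\theta_N^0),\quad \Gamma_N=-\frac1N\partial_\theta^2\ell_N(\hat\theta_N^0),\quad \hat\xi=\xi(\hat\theta_N^0),\quad \hat\Xi=\Xi(\hat\theta_N^0).$$

Centered averages of i.i.d. variables with all moments are $\tilde O(N^{-1/2})$. Taylor's formula and (2.4) therefore give

$$Ng_N=\sqrt N\,G(U_N)+q_1(U_N)+\tilde O(N^{-1/2}),\qquad \Gamma_N=\mathcal I+\tilde O(N^{-1/2}),\tag{3.3}$$

for a quadratic map $q_1$. Consequently $V_N:=H(H^\top\Gamma_NH)^{-1}H^\top=V+\tilde O(N^{-1/2})$.

The estimator

$$\tilde\theta_N=\hat\theta_N^0+V_Ng_N$$

is the one-step estimator with $\delta$ frozen at its initial value. Since $\dot f^\top(I_p-V\mathcal I)=0$, it satisfies

$$\sqrt N\{f(\tilde\theta_N)-f(\theta_*)\}=\dot f^\top V\Delta(U_N)+\tilde O(N^{-1/2}).\tag{3.4}$$

Next we compare $\hat\theta_N^1$ with $\tilde\theta_N$ exactly. Put

$$\xi_N=\hat\xi-V_N\hat\Xi^\top g_N,\qquad D_N=g_N^\top\hat\Xi\,\xi_N .$$

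By (2.2), $\Gamma_N\hat\xi=\hat\Xi^\top g_N$. Together with $H^\top\Gamma_NV_N=H^\top$, this gives

$$H^\top\Gamma_N\xi_N=0,\qquad \xi_N^\top\Gamma_N\xi_N=\xi_N^\top\Gamma_N\hat\xi=D_N .$$

Thus the form $\Gamma_N$ is block diagonal in the basis $(H,\xi_N)$. It is invertible exactly when $D_N\ne0$, and then

$$\Gamma_N^{-1}=V_N+D_N^{-1}\xi_N^{\otimes2}.\tag{3.5}$$

Since $\hat\xi^\top g_N=0$, the right-hand side of (1.2) equals

$$\tilde\theta_N+t_N\xi_N,\qquad t_N=-\frac{g_N^\top\hat\Xi V_Ng_N}{g_N^\top\hat\Xi\hat\xi-g_N^\top\hat\Xi V_N\hat\Xi^\top g_N}.\tag{3.6}$$

We set $t_N=\infty$ if $D_N=0$. Multiplying the numerator and the denominator by $N$ and using (3.3), we find a quadratic form $q_2$ such that

$$t_N=-\frac{Q(U_N)+\tilde O(N^{-1/2})}{\sqrt N\,X(U_N)+q_2(U_N)+\tilde O(N^{-1/2})}.\tag{3.7}$$

Fix $\varepsilon=1/20$. Let $\Omega_N$ be the event on which

- $1+|U_N|\le N^{\varepsilon/2}$;
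- each remainder $\tilde O(a_N)$ above is at most $N^\varepsilon a_N$;
- $|\hat\theta_N^0-\theta_*|$, $|\tilde\theta_N-\theta_*|$ and $|\xi_N-\xi|$ are at most $N^{-1/2+\varepsilon}$.

Then $P(\Omega_N^c)=O(N^{-k})$ for every $k$. Differentiating $\partial_\theta f[\xi]=0$ along $\xi$ gives $\partial_\theta^2f[\xi,\xi]=2b_f$. Hence, on $\Omega_N$ and for $|t_N|$ below a small constant, the step is not rejected and

$$f(\hat\theta_N^1)-f(\tilde\theta_N)=b_ft_N^2+O\big(N^{-1/2+\varepsilon}|t_N|+|t_N|^3\big).\tag{3.8}$$

If $\mathrm{Var}[X]>0$, then $(U_N,\sqrt ND_N,\sqrt Nt_N)$ converges in law to $(U,X,T)$. Combining this with (3.4)–(3.8), we obtain the following theorem.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $\mathrm{Var}[X]>0$.*

1. *The Hessian $\partial_\theta^2\ell_N(\hat\theta_N^0)$ is invertible with probability tending to $1$, and its condition number is $O_p(\sqrt N)$. It is indefinite with probability tending to $1/2$.*
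2. *We have $\sqrt N(\hat\theta_N^1-\theta_*)\xrightarrow{\mathcal L}W+VG+T\xi$.*
3. *For every identifiable quantity $f$, the estimator $f(\hat\theta_N^1)$ is asymptotically efficient:*
$$\sqrt N\{f(\hat\theta_N^1)-f(\theta_*)\}=\frac1{\sqrt N}\sum_{i=1}^N\dot f^\top VS_i+o_p(1)\xrightarrow{\mathcal L}N(0,\sigma_f^2).$$

Part (1) explains why the redundancy can go unnoticed in computation. By Proposition 3.2(1), the theorem applies to both of our examples with any moment-type estimator satisfying Assumption 3.1.

### 3.3. Straight ridges

The condition $\mathrm{Var}[X]>0$ requires $\kappa\notin\mathbb R\xi$. When $G$ has support $\xi^\perp$, the two conditions are equivalent. We now show that curvature cannot be dispensed with.

Take the linear model, write $\tau=(\tau_0,\tau')$, and use the coordinates

$$\vartheta=(\beta,\tau',\lambda;\ \alpha,e^{\tau_0},\gamma^2,\delta^{-2}).$$

In this subsection all derivatives, and the objects built from them, refer to $\vartheta$. Assumption 3.1 and the condition that $G$ has support $\xi^\perp$ are preserved by this change. We assume both.

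The map (1.4) multiplies the second block of $\vartheta$ by a scalar. We may therefore take $\xi(\vartheta)=\Pi\vartheta$ and $\Xi=\Pi$, where $\Pi$ is the coordinate projection onto that block. Let $\phi(\vartheta)$ be obtained by rescaling the second block so that its last coordinate equals $\delta_*^{-2}$. This map labels the ridges, and its derivative at $\vartheta_*$ is $V\mathcal I$. It is defined whenever the last coordinate is nonzero, so we can apply it to the raw Newton iterate $\hat\vartheta_N^1$.

Now $g_N^\top\hat\Xi\hat\xi=g_N^\top\hat\xi=0$ exactly, and (3.6) gives

$$t_N\xrightarrow{\mathcal L}t_\infty:=\frac{G^\top\Pi VG}{G^\top\Pi V\Pi G},$$

jointly with $U_N$. To see that the ratio is well defined, note that the range of $\Pi$ contains nonzero vectors of $\xi^\perp$. At such a vector the numerator and the denominator are equal and positive. So the numerator, the denominator and their sum are nonzero polynomials on $\xi^\perp$. It follows that $t_\infty$ is finite and differs from $0$ and $-1$ a.s.

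By (3.6),

$$\hat\vartheta_N^1=(I_p+t_N\Pi)\Big\{\hat\vartheta_N^0+(I_p+t_N\Pi)^{-1}V_N(I_p-t_N\Pi)g_N\Big\},$$

and the first factor does not change $\phi$. Apply the delta method to the expression in braces and use $V\mathcal IW=V\Delta-VG$. The limit of $\sqrt N\{\phi(\hat\vartheta_N^1)-\vartheta_*\}$ is then $V\Delta+R$, where

$$R=-t_\infty(I_p+t_\infty\Pi)^{-1}(V\Pi+\Pi V)G .$$

Finally, $R\ne0$ a.s. because $G^\top(V\Pi+\Pi V)G=2G^\top\Pi VG\ne0$. We have proved the following.

**Theorem 3.4.** *In the linear model, suppose that Assumption 3.1 holds and that $G$ has support $\xi^\perp$. If the Newton step is taken in the coordinates $\vartheta$, then*

$$\sqrt N\{\phi(\hat\vartheta_N^1)-\phi(\vartheta_*)\}\xrightarrow{\mathcal L}V\Delta+R .$$

*Here $V\Delta\sim N(0,V)$ is the efficient limit, while $R$ is independent of it, symmetric, and nonzero a.s. In particular, the one-step estimator is not efficient.*

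Thus, with the same model and the same initial estimator, the step is efficient in the coordinates $\theta$ and inefficient in the coordinates $\vartheta$.

### 3.4. Higher-order behavior

We return to the coordinates $\theta$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $J=\{t:\theta_*+t\xi\in\Theta\}$.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and $X(\eta_1)$ is non-lattice. Let $f$ be an identifiable quantity.*

1. *If $b_f\ge0$, which can be arranged by changing the sign of $f$, then uniformly in $x\in\mathbb R$,*
$$P\Big(\frac{\sqrt N\{f(\hat\theta_N^1)-f(\theta_*)\}}{\sigma_f}\le x\Big)=\Phi(x)-\frac{c_*}{N^{1/4}}\sqrt{\frac{b_f}{\sigma_f}}\int_0^\infty\frac{\varphi(x-y)}{\sqrt y}\,dy+o(N^{-1/4}).\tag{3.9}$$
2. *We have $\sqrt N\,P(\text{the step is rejected})\to\frac{c_*}2\int_{\mathbb R\setminus J}t^{-2}dt$.*
3. *If $f$ is bounded and continuous on $\Theta$, then for $k=1,2$,*
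$$\sqrt N\,E\big[\{f(\hat\theta_N^1)-f(\theta_*)\}^k\big]\to\frac{c_*}2\int_J\frac{\{f(\theta_*+t\xi)-f(\theta_*)\}^k}{t^2}\,dt.\tag{3.10}$$

The integral in (3.9) is $\sqrt\pi$ times the Liouville derivative of $\Phi$ of order $1/2$. If $c_*b_f\ne0$, then the $N^{-1/4}$ term is present and the limit (3.10) is positive for $k=2$.

The proof has three steps. Step 1 treats slides of size $N^{-1/4}$, which produce (3.9). Steps 2 and 3 treat slides of size one, which produce (2) and (3).

#### 3.4.1. Step 1

Decompose $U$ into its component along the linear form $X$ and the independent remainder $U'$. Then

$$Q=Q(U')+XQ_1(U')+X^2Q_2,$$

with $Q_1$ linear and $Q_2$ constant. So $T$ differs from $-Q(U')/X$ by a normal variable. By dominated convergence, $yP(|X|<|Q(U')|/y)\to2p_X(0)E|Q(U')|=c_*$. The normal variable exceeds $\sqrt y$ in absolute value with probability $o(1/y)$. Hence

$$yP(|T|>y)\to c_*\qquad(y\to\infty).\tag{3.11}$$

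For normalized sums of i.i.d. centered vectors with finite third moments, the Lévy–Prokhorov distance to the normal limit is $O(N^{-1/2})$ [15]. By Strassen's theorem [13], we can therefore realize $U$ on an extended probability space so that $|U_N-U|\le CN^{-1/2}$ outside an event of probability $O(N^{-1/2})$.

Let $\Omega_N'$ be the part of $\Omega_N$ on which this bound holds and $|X|\ge N^{-1/3+\varepsilon}$. Its complement has probability $O(N^{-1/3+\varepsilon})$. On $\Omega_N'$, the variable $\rho=N^{-1/2+\varepsilon}/|X|$ lies between $cN^{-1/2}$ and $N^{-1/6}$, and (3.7) gives

$$t_N=-\frac{Q+O(N^{-1/2+\varepsilon})}{\sqrt NX\,(1+O(\rho))}=\frac T{\sqrt N}+O(\rho^2),\qquad \frac T{\sqrt N}=O(\rho).$$

Put $Z=\dot f^\top V\Delta/\sigma_f$ and $M_N=b_fT^2/(\sigma_f\sqrt N)$. By (3.4) and (3.8), on $\Omega_N'$,

$$\frac{\sqrt N\{f(\hat\theta_N^1)-f(\theta_*)\}}{\sigma_f}=Z+M_N+O\big(N^\varepsilon\rho+\sqrt N\rho^3\big).$$

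The variable $Z$ is standard normal and independent of $(M_N,X)$. Conditioning on the latter, we see that the left-hand side of (3.9) differs from $P(Z+M_N\le x)$ by at most

$$CN^{-1/3+\varepsilon}+C\,E\big[N^\varepsilon\rho+\sqrt N\rho^3;\ |X|\ge N^{-1/3+\varepsilon}\big]=O(N^{-1/3+\varepsilon})=o(N^{-1/4}).$$

This proves (1) if $b_f=0$. If $b_f>0$, write

$$P(Z+M_N\le x)=\Phi(x)-\int_0^\infty\varphi(x-y)\,P\Big(|T|>N^{1/4}\sqrt{\sigma_fy/b_f}\Big)dy .$$

By (3.11), the last probability equals $N^{-1/4}\sqrt{b_f/(\sigma_fy)}\,(c_*+o(1))$. The $o(1)$ term is bounded, and it tends to zero uniformly on $y\ge y_0$ for each $y_0>0$. The range $y<y_0$ contributes $O(N^{-1/4}\sqrt{y_0})$ uniformly in $x$. This proves (3.9).

#### 3.4.2. Step 2

Let $\Sigma_N=\sqrt NX(U_N)=\sum_iX(\eta_i)$. Appendix B proves two facts. First,

$$\sqrt N\,P(\Sigma_N\in dx,\ U_N\in du)\to p_X(0)\,dx\,P(U'\in du)\quad\text{vaguely}.\tag{3.12}$$

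Second, for $L\ge1$ and $M\ge0$,

$$P\big(|\Sigma_N|\le L(1+|U_N|)^2,\ |U_N|\ge M\big)\le\frac{CL}{\sqrt N(1+M)}.\tag{3.13}$$

By (3.7), on $\Omega_N$ the inequality $|t_N|>y$ implies $|\Sigma_N|\le C(1+1/y)(1+|U_N|)^2$. Hence

$$P(\Omega_N,\ |t_N|>y)\le\frac C{\sqrt N\,y},\qquad 0<y\le1.\tag{3.14}$$

Fix $y>0$. Let $I(u)$ be the interval with endpoints $-q_2(u)$ and $-q_2(u)-Q(u)/y$. On $\Omega_N$, we have $y<t_N<\infty$ exactly when $\Sigma_N$ lies in an open interval whose endpoints are uniformly within $o(1)$ of those of $I(U_N)$. The case $D_N=0$ corresponds to one of these endpoints.

Apply (3.12) to the compact sets

$$\{(x,u):|u|\le M,\ \mathrm{dist}(x,I(u))\le a\}$$

and the open sets

$$\{(x,u):|u|<M,\ \mathrm{dist}(x,I(u)^c)>a\}.$$

Let $a\downarrow0$, and then let $M\to\infty$ using (3.13). Since $I(u)$ has length $|Q(u)|/y$, we obtain $P(D_N=0)=o(N^{-1/2})$ and

$$\sqrt N\,P(t_N>y)\to\frac{p_X(0)E|Q(U')|}y=\frac{c_*}{2y}.$$

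The same argument applies to $t_N<-y$. Thus, for every $y>0$,

$$\sqrt N\,P(t_N\in dt)\to\frac{c_*}2\frac{dt}{t^2}\quad\text{weakly on }\{|t|>y\}.\tag{3.15}$$

#### 3.4.3. Step 3

On $\Omega_N$, the point (3.6) equals $\theta_*+t_N\xi+o(1)(1+|t_N|)$, and $\hat\theta_N^0=\theta_*+o(1)$. Because $\Theta$ is open and convex, the line $\theta_*+t\xi$ meets its boundary only at the endpoints of $J$. These are null points for the limit in (3.15). This proves (2). It also shows that

$$\sqrt N\,E\big[\{f(\hat\theta_N^1)-f(\theta_*)\}^k;\ \Omega_N,\ |t_N|>y\big]$$

converges to the part of (3.10) over $|t|>y$. The integrand of (3.10) is bounded near $t=0$, since $\dot f^\top\xi=0$.

The event $\Omega_N^c$ is negligible because $f$ is bounded. It remains to treat $F_N=\Omega_N\cap\{|t_N|\le y\}$ for small $y$. By (3.4), $E[\Delta(U_N)]=0$ and $P(F_N)\to1$, we have

$$E\big[\{f(\tilde\theta_N)-f(\theta_*)\}^k;F_N\big]=o(N^{-1/2}),\qquad k=1,2.$$

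By (3.8), $|f(\hat\theta_N^1)-f(\tilde\theta_N)|^k\le C(t_N^2+N^{-1+2\varepsilon})$ on $F_N$. Moreover, (3.14) gives

$$E[t_N^2;F_N]\le\int_0^y2a\,P(\Omega_N,|t_N|>a)\,da\le\frac{Cy}{\sqrt N}.$$

So $F_N$ contributes at most $Cy+o(1)$ in absolute value to the left-hand side of (3.10). Letting $y\downarrow0$ completes the proof. ∎

**Remark 3.6 (Confidence intervals).** The statistic $\hat\sigma_f^2=\partial_\theta f(\hat\theta_N^0)^\top V_N\,\partial_\theta f(\hat\theta_N^0)$ equals $\sigma_f^2+\tilde O(N^{-1/2})$. By (3.9), the interval $f(\hat\theta_N^1)\pm z\hat\sigma_f/\sqrt N$ has coverage

$$2\Phi(z)-1-\frac{c_*}{N^{1/4}}\sqrt{\frac{|b_f|}{\sigma_f}}\int_0^\infty\frac{\varphi(z-y)-\varphi(z+y)}{\sqrt y}\,dy+o(N^{-1/4}).$$

The integral is positive for $z>0$. Unlike the usual first Edgeworth term, this one does not cancel in a two-sided interval.

**Remark 3.7 (Shape of the random-effect distribution).** The product $f=\delta\gamma$ is identifiable. For $\lambda=-1/2$ it equals $(Ev_1)^2/\mathrm{Var}[v_1]$. Here $f(\theta_*+t\xi)=\delta_*\gamma_*(1-t^2/4)$.

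Let $\Theta$ be a large bounded box whose $\delta$- and $\gamma$-sides start at $0$, so that $J=(-2,2)$. If $c_*>0$, the step is rejected with probability asymptotic to $c_*/(2\sqrt N)$, and

$$E[\hat\delta_N^1\hat\gamma_N^1]-\delta_*\gamma_*\sim-\frac{c_*\delta_*\gamma_*}{2\sqrt N},\qquad E\big[(\hat\delta_N^1\hat\gamma_N^1-\delta_*\gamma_*)^2\big]\sim\frac{c_*(\delta_*\gamma_*)^2}{6\sqrt N}.$$

The inefficient initial estimator has mean squared error $O(N^{-1})$. For the components of $\beta$, on the other hand, $b_f=0$ and the $N^{-1/4}$ term is absent.

## 4. Concluding remarks

Under the rank conditions of Assumption 2.1, the scale redundancy is the only source of singular information in (1.1). The unmodified Newton step tolerates it to first order because the ridges are curved. The same curvature converts rare long slides along the tangent into errors in identifiable quantities. We close with some related issues.

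1. *Remedies.* Replacing the inverse in (1.2) by the exact Moore–Penrose inverse changes nothing, since the Hessian is invertible with probability $1-o(N^{-1/2})$. Freezing one coordinate does help. By (3.4), for bounded $f$ and with the same rejection rule, $f(\tilde\theta_N)$ is efficient, has bias $o(N^{-1/2})$, and has mean squared error asymptotic to $\sigma_f^2/N$.

2. *Ridges of higher dimension.* Suppose that a likelihood is constant along independent fields $\xi_1,\dots,\xi_r$ spanning $\ker\mathcal I$, with Jacobians $\Xi_a$. Let the columns of $H$ span a complement. The elimination of Section 3.2 shows that the slides $t_1,\dots,t_r$ solve
$$\sum_b\big(g_N^\top\hat\Xi_a\hat\xi_b-g_N^\top\hat\Xi_aV_N\hat\Xi_b^\top g_N\big)t_b=-g_N^\top\hat\Xi_aV_Ng_N .$$
If $\det(G^\top\Xi_a\xi_b)_{a,b}\ne0$ a.s., they are $O_p(N^{-1/2})$ and efficiency follows as before. This covers rotational indeterminacy, as in factor models, whenever $G$ has support $\{\xi_1,\dots,\xi_r\}^\perp$. Indeed, in that case $\xi_a=\Xi_a\theta$ with $\Xi_a$ skew-symmetric. At $G=\theta_*$ the matrix is minus the Gram matrix of the $\xi_a$, so its determinant is a nonzero polynomial.

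3. *Scope.* Our results concern one step from a $\sqrt N$-consistent start. They do not validate the numbers in [5, Table 5]. In those designs $s_{ij}$ is a linear combination of the components of $x_{ij}$, so the first least-squares step of [5] cannot separate $\alpha$ from $\beta$. Appendix A gives a replacement. We have not treated non-random designs, several Newton steps, or the finite-sample accuracy of (3.9) and (3.10).

## Appendix A. A moment-type initial estimator

Consider smooth estimating equations $\sum_i\Psi_i(\omega)=0$ with $E_\theta[\Psi_1(\omega(\theta))]=0$. Assume that $E[\partial_\omega\Psi_1]$ is nonsingular, and that $\Psi_1$ and its derivatives have local envelopes with all moments.

By the inverse function theorem, with probability $1-O(N^{-k})$ for every $k$ there is a root $\hat\omega_N=\omega(\theta_*)+\tilde O(N^{-1/2})$. Substituting twice into the Taylor expansion of the equations, as in [2], gives an expansion of the form in Assumption 3.1. The vector $\eta_i$ consists of $\Psi_i$ and its centered Jacobian.

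Let $\hat\theta_N^0=F(\hat\omega_N)$, where $F$ is smooth, $F(\omega(\theta))$ lies on the ridge through $\theta$, and $F(\omega(\theta_*))=\theta_*$. The expansion carries over to $\hat\theta_N^0$. Differentiating the unbiasedness relation gives $E[\psi_1S_1^\top]=\partial_\theta(F\circ\omega)$. This differs from $I_p$ by a matrix with range in $\mathbb R\xi$, so the regularity condition holds.

We now give such equations for (1.3), with or without the tanh link. Let $\lambda=-1/2$, and let $x_{ij}$ contain $1$ and $d_{ij}$. Denote by $s_0,s_1$ the two values of $s_{ij}$, and suppose that both are nonzero. Suppose also that each value of the dummy occurs twice within an individual with positive probability.

Fix a constant $\mu$ such that the true ridge meets $\{\delta/\gamma=\mu\}$ at a point $\theta_*\in\Theta$. At this point $E[v_1]=\mu$. Put $c=\mathrm{Var}[v_1]$.

The mean of $Y_{ij}$ has the form $x_{ij}^\top\bar\beta=x_{ij}^\top\beta+\mu s_{ij}$. Let $e_{ij}=Y_{ij}-x_{ij}^\top\bar\beta$, and let $\mathcal T_l$ be the set of triples $(i,j,k)$ with $j\ne k$ and $d_{ij}=d_{ik}=l$. Given the design, $E[e_{ij}^2]=\mu\sigma_{ij}^2+cs_{ij}^2$, and on $\mathcal T_l$,

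$$E[e_{ij}e_{ik}]=cs_l^2,\qquad E[e_{ij}^2(e_{ij}-e_{ik})]=2cs_l\sigma_{ij}^2 .$$

We therefore solve the following equations in turn, for $\bar\beta$, $(a_0,a_1)$, $\tau$ and $(a_0',a_1')$:

$$\sum_{i,j}x_{ij}e_{ij}=0,\qquad \sum_{\mathcal T_l}(e_{ij}e_{ik}-a_l)=0,$$

$$\sum_{i,j}w_{ij}\big(e_{ij}^2-a_{d_{ij}}-\mu\exp(w_{ij}^\top\tau)\big)=0,\qquad \sum_{\mathcal T_l}\big(e_{ij}^2(e_{ij}-e_{ik})-2a_l'\exp(w_{ij}^\top\tau)\big)=0 .$$

The expected Jacobian is block triangular, and it is nonsingular by Assumption 2.1(3) and our condition on the dummy. With probability $1-O(N^{-k})$, each block is the gradient of a strictly concave function of its own unknown, so the root is unique.

Finally, set

$$s_l=a_l/a_l',\qquad c=(a_0')^2/a_0,\qquad \gamma=\sqrt{\mu/c},\qquad \delta=\mu\gamma,$$

and recover $\alpha$ and $\beta$ from $(s_0,s_1,\bar\beta)$. If this does not give a point of $\Theta$, use a fixed point of $\Theta$. The equations are polynomial in the responses, so the estimator is of moment type.

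## Appendix B. Local limit estimates

### B.1. Proof of (3.12)

We follow the Fourier proof of the non-lattice local limit theorem [3, Chapter 10]. Write $X(u)=e^\top u$, and let $\chi$ be the characteristic function of $\eta_1$. Let $h$ be continuous and integrable, with compactly supported Fourier transform $\hat h$. For a fixed vector $\omega$,

$$\sqrt N\,E\big[h(\Sigma_N)\exp(\mathrm i\omega^\top U_N)\big]=\frac1{2\pi}\int\hat h\Big(\frac a{\sqrt N}\Big)\,\chi\Big(\frac{ae+\omega}{\sqrt N}\Big)^Nda .$$

For $|a|\le a_0\sqrt N$ with $a_0$ small, the integrand is bounded by $C\exp(-|ae+\omega|^2/4)$. On the rest of its support it is exponentially small in $N$, by the non-lattice condition and the uniform continuity of $\chi$. The limit is therefore

$$\frac{\hat h(0)}{2\pi}\int\exp(-|ae+\omega|^2/2)\,da=p_X(0)\,E[\exp(\mathrm i\omega^\top U')]\int h(x)\,dx .$$

Take $h(x)=h_0(x)\exp(\mathrm ibx)$ with $b\in\mathbb R$ and

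$$h_0(x)=\Big(\frac{\sin x}x\Big)^2+\Big(\frac{\sin\pi x}{\pi x}\Big)^2>0 .$$

By Lévy's continuity theorem, the finite measures $\sqrt N\,h_0(x)P(\Sigma_N\in dx,U_N\in du)$ converge weakly to $p_X(0)h_0(x)\,dx\,P(U'\in du)$. Dividing by $h_0$ gives (3.12).

### B.2. Proof of (3.13)

Split the individuals into two halves. If $|U_N|\ge a$, then one half contributes at least $a/2$ in norm to $U_N$. This has probability at most $C(1+a)^{-3}$, because normalized sums have bounded third moments.

Condition on that half. By the Berry–Esseen theorem, the sum of $X(\eta_i)$ over the other half lies in any given interval of length $2L'\ge2$ with probability at most $CL'/\sqrt N$. Hence

$$P(|\Sigma_N|\le L',\ |U_N|\ge a)\le\frac{CL'}{\sqrt N(1+a)^3}.$$

On the shell $2^l\le1+|U_N|<2^{l+1}$, apply this with $a=2^l-1$ and $L'=4^{l+1}L$. The resulting bound is $CL2^{-l}/\sqrt N$. Summing over $l\ge0$ with $2^{l+1}>1+M$ gives (3.13).
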